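# How long can analogs remain the best ones? Optimal retention for volume-preserving flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$ best analogs of a target state are its $K$ nearest neighbours in a catalog. When the target and the catalog evolve, some of these analogs are replaced. We ask how many can be retained by choosing the distance as well as possible, among all $C^1$ norms that may depend on the target. We treat smooth ergodic volume-preserving flows on compact $d$-dimensional manifolds, in the limit of a large catalog of independent states. Let $\lambda$ be the vector of Lyapunov exponents. For every $K$ and every lag $\tau$, the best retained fraction, in geometric mean over targets, is $e^{-J}$ up to a factor $32+96J$, where $J=\max_{0\le u\le1}\sum_i\log(1-u+ue^{\tau\lambda_i})$. The infimum of the instantaneous replacement rate lies between $|\lambda|/6$ and $|\lambda|/\sqrt3$, where $|\lambda|^2=\sum_i\lambda_i^2$. The infimum of the root-mean-square speed of a log analog-to-target distance is exactly $|\lambda|/\sqrt{d(d+1)}$. The upper bounds come from a Manhattan distance in Lyapunov coordinates. For general attractors and finite catalogs, we prove a one-sided bound for the Euclidean distance.

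## 1. Introduction

Lorenz (1969) proposed to measure predictability by following a state and its best analog forward in time. Van den Dool (1994) explained why the catalog needed for this grows exponentially with dimension. Platzer et al. (2021) then derived the joint distribution of the distances $r_1<\dots<r_K$ from a fixed target to its $K$ best analogs. They also displayed hourly series of a local dimension computed from these distances.

Such series involve a moving target, which a fixed-target distribution does not describe. The successors of today's best analogs need not be tomorrow's best analogs. Eckmann et al. (1987) related the duration of a close recurrence to the largest Lyapunov exponent, and Faure and Korn (1998) related it to entropy. Dong et al. (2024) introduced the retained fraction of neighbours as a predictability index. They tentatively compared it with $\exp(-\tau\sum_{\lambda_i>0}\lambda_i)$, using local finite-time exponents.

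This fraction depends on the distance used to rank the analogs, which the user is free to choose. How long can the best analogs be made to last, and which distance achieves it? To our knowledge, this question has not been asked.

We answer it for ergodic volume-preserving flows and large independent catalogs. The smallest replacement rate is comparable, with universal constants, to the Euclidean length of the Lyapunov spectrum. In high dimension, this can be much larger than the top exponent and much smaller than the entropy. At finite lag we find the optimal exponent up to a logarithmic term.

Section 2 contains the theory. Section 3 compares it with earlier work and draws consequences, and Section 4 gives an example. Three technical proofs are placed in appendices.

## 2. Theory

### a. Analogs of a moving target

Except in Section 2g, we make the following assumptions.

- The phase space $M\subset\mathbb R^D$ is a smooth compact $d$-dimensional manifold without boundary.
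- A smooth flow $\varphi_t$ on $M$ preserves an ergodic probability measure $\mu$ with a smooth positive density.
- The target $z$ and the catalog $x_1,\dots,x_L$ are independent with law $\mu$.
- The distance from $x$ to the target $z$ is $N_z(x-z)$. Each $N_z$ is a norm on $\mathbb R^D$, and $(z,v)\mapsto N_z(v)$ is $C^1$ for $v\ne0$.

We call such an $N$ *admissible*, and *quadratic* if every $N_z^2$ is a quadratic form. The Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$ are listed with multiplicity. Their sum is zero.

At time $t$ the target is $z_t=\varphi_tz$ and the catalog is $(\varphi_tx_i)_i$. Let $A_K(t)$ be the set of indices of the $K$ best analogs, and $r_k(t)$ the $k$-th analog-to-target distance. Brackets denote averages over catalogs, and an overline denotes the average over $z$. The *retained fraction* and the *loss exponent* at lag $\tau>0$ are

$$\alpha_K(z,\tau)=\lim_{L\to\infty}\frac{\langle\operatorname{card}(A_K(0)\cap A_K(\tau))\rangle}{K},\qquad \mathcal E_K(\tau)=-\overline{\log\alpha_K(\cdot,\tau)}.$$

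The *turnover rate* $\kappa$ and the *volatility* $\sigma$ are defined by

$$\kappa=\lim_{\tau\downarrow0}\frac{1-\overline{\alpha_K(\cdot,\tau)}}{\tau},\qquad \sigma^2=\lim_{\tau\downarrow0}\lim_{L\to\infty}\frac1{\tau^2}\overline{\Big\langle\log^2\frac{r_k(\tau)}{r_k(0)}\Big\rangle}.$$

Our results involve the function

$$J(a)=\max_{0\le u\le1}\sum_{i=1}^d\log(1-u+ue^{a_i}),\qquad a\in\mathbb R^d. \tag{1}$$

It is convex, being a maximum of convex functions.

### b. From analogs to convex bodies

Rescale the inner product on each tangent space $T_zM$ so that $\mu$ becomes the Riemannian volume. Then $D\varphi_t$ preserves volume. On $T_zM$, set

$$n_t(v)=N_{z_t}(D\varphi_t\,v),\qquad g(v)=\partial_t\log n_t(v)\big|_{t=0}.$$

The stretching rate $g$ is continuous and depends only on $z$ and the direction of $v$. Let $C_t$ be the dilate of $\{n_t\le1\}$ that has volume one, and put

$$\alpha(z,\tau)=\operatorname{vol}(C_0\cap C_\tau).$$

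Then $\operatorname{vol}(C_t\cap C_{t+\tau})=\alpha(z_t,\tau)$. Below, $V$ and $V'$ are independent and uniform on $C_0$.

Multiplying $N_z$ by a positive $C^1$ function of $z$ changes no rank and adds to $g$ a function of $z$ alone. We can therefore *normalize* $N$ so that $\{n_t\le1\}=C_t$. The required factor is $C^1$, as polar coordinates show. For normalized $N$, differentiating the identity $1=\operatorname{vol}C_\tau=\mathbb E[(n_0(V)/n_\tau(V))^d]$ gives $\mathbb Eg(V)=0$.

**Proposition 1.** *The limits of Section 2a exist. For all fixed $K$ and $k$,*

$$\alpha/2\le\alpha_K\le\alpha, \tag{2}$$

$$1-\alpha_K(z,\tau)=\tau\kappa(z)+o(\tau),\qquad \kappa(z):=\frac d2\,\mathbb E|g(V)-g(V')|, \tag{3}$$

*uniformly in $z$. Moreover, $\kappa=\overline{\kappa(z)}$ and $\sigma^2=\overline{\mathbb Eg(V)^2}$.*

*Proof.* For fixed $z$, the points $L^{1/d}(x_i-z)$ converge in law to a Poisson process of intensity one on $T_zM$. The rescaled distance at time $\tau$ of a point converging to $v$ converges to $n_\tau(v)$. Distances at times $0$ and $\tau$ differ by a bounded factor, so the best analogs at both times lie within a bounded multiple of $r_K(0)$. Ties have probability zero in the limit. Hence ranks and distance ratios converge in law, and bounded convergence reduces all statements to the Poisson process.

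For (2), normalize $N$. By the Mecke formula,

$$K\alpha_K=\int\mathbb P\big(n_0(v)C_0\text{ and }n_\tau(v)C_\tau\text{ each contain fewer than }K\text{ points}\big)\,dv.$$

Let $y(v)=\max(n_0(v),n_\tau(v))^d$ and $Q(y)=\mathbb P(\mathrm{Poisson}(y)<K)$. One of the two sets has volume $y$, and their union has volume at most $2y$. The integrand therefore lies between $Q(2y)$ and $Q(y)$. Since $\operatorname{vol}\{y\le s\}=\alpha s$ and $\int_0^\infty Q=K$, we obtain (2).

For (3), order the Poisson points $v_k$ by $n_0$. The numbers $U_k=n_0(v_k)^d$ form a unit Poisson process on the half-line, so the gaps $G_k=\log(U_{k+1}/U_k)$ are independent exponential variables of rates $k$. The directions of the $v_k$ are independent of the gaps and are independent copies of the direction of $V$. At lag $\tau$, the value $\log U_k$ moves by $\xi_k=\tau d\,g(v_k)+o(\tau)$, uniformly, and $|\xi_k|\le c\tau$.

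The set $A_K$ is unchanged if $G_K>2c\tau$. The probability that $G_K$ and an adjacent gap are both at most $2c\tau$ is $O(\tau^2)$. In the remaining case, the only possible change is the exchange of ranks $K$ and $K+1$, which occurs when $G_K<\xi_K-\xi_{K+1}$. Thus

$$K(1-\alpha_K)=K\,\mathbb E(\xi_K-\xi_{K+1})_++O(\tau^2),$$

which is (3).

Finally, return to the unnormalized $N$. The ratio $\tau^{-1}\log(r_k(\tau)/r_k(0))$ is bounded, and it equals $g(v_k)+o(1)$ with probability tending to one. This gives $\sigma^2$. ∎

### c. Overlap of two convex bodies

Suppose first that $C'=T^{-1}C$ for a linear map $T$ with eigenvalues $e^{a_i}$. By convexity, $(1-u)I+uT$ sends $C\cap C'$ into $C$. Hence $\operatorname{vol}(C\cap C')\le e^{-J(a)}\operatorname{vol}C$.

With a target-dependent norm, the bodies $C_t$ need not be linear images of one another, so we need a substitute for the eigenvalues. Fix an orthonormal basis. For a vector $X$ with log-concave density $p$, let

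$$H(p)=(h_1(p),\dots,h_d(p)),\qquad h_i(p)=h(X_i\mid X_1,\dots,X_{i-1}),$$

where $h$ is differential entropy. For a convex body $C$, the notation $H(C)$ refers to its uniform density.

**Lemma 2.** *Let $p,q$ be log-concave densities and $\Delta=H(q)-H(p)$. Then*

$$\sum_i\big(e^{\Delta_i}-1-\Delta_i\big)\le \mathrm{KL}(q\|p):=\int q\log(q/p).$$

This is a form of the classical triangular transport argument (Knothe 1957; Talagrand 1996; compare Eq. (20) of Cordero-Erausquin 2017). Appendix A gives the proof.

Let $C,C'$ be convex bodies of volume one whose intersection $B$ has volume $\alpha>0$. Apply the lemma with $p$ uniform on $C$ and $q$ uniform on $B$. Here $\mathrm{KL}=-\log\alpha=-\sum_i\Delta_i$, so

$$\sum_ie^{h_i(B)-h_i(C)}\le d.$$

The same holds for $C'$. Average the two inequalities with weights $1-u$ and $u$, and apply the arithmetic–geometric mean inequality:

$$\alpha\prod_i\big((1-u)e^{-h_i(C)}+ue^{-h_i(C')}\big)\le1.$$

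Since $\sum_ih_i(C)=0$, this gives

$$-\log\operatorname{vol}(C\cap C')\ge J\big(H(C)-H(C')\big). \tag{4}$$

### d. Drift of the conditional entropies

**Lemma 3.** *Let $N$ be normalized. Let $p_t$ be the probability density proportional to $\mathbf 1_{C_t}$, to $e^{-n_t}$, or to $e^{-n_t^2/2}$. For almost every $z$, one can choose for each $T$ an orthonormal basis of $T_zM$ such that*

$$\frac{H(p_0)-H(p_T)}{T}\longrightarrow\lambda\qquad(T\to\infty).$$

*Proof.* Use the singular vectors of $D\varphi_T(z)$ as bases at $z$ and at $z_T$. In these bases the map is diagonal, with entries $s_1\ge\dots\ge s_d$. It sends $p_T$ to the time-zero density $\tilde p$ attached to $z_T$. Therefore $h_i(p_T)=h_i(\tilde p)-\log s_i$.

By compactness, all time-zero densities are bounded by $ce^{-|v|/c}$ for one constant $c$. Their marginals thus have uniformly bounded densities and second moments. This bounds their entropies on both sides, in every orthonormal basis. Hence $H(p_0)-H(p_T)=(\log s_i)_i+O(1)$, and $T^{-1}\log s_i\to\lambda_i$ by the theorem of Oseledets (1968). ∎

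### e. A Manhattan distance in Lyapunov coordinates

Let $T_zM=\bigoplus_jW_j(z)$ be the Oseledets splitting, with distinct exponents $\chi_j$. For $\varepsilon>0$, the Lyapunov norm of Pesin (1977) on $W_j$ is

$$\|v\|^2=\int_{\mathbb R}e^{-2\chi_jt-2\varepsilon|t|}\,|D\varphi_tv|^2\,dt.$$

A shift of the integration variable shows that $\|D\varphi_tv\|$ is within a factor $e^{\varepsilon|t|}$ of $e^{\chi_jt}\|v\|$. For $v=\sum_jv_j$ with $v_j\in W_j$, define

$$F(v)=\sum_j\|v_j\|. \tag{5}$$

This family of norms is only measurable in $z$. However, $\log F$ is uniformly Lipschitz along orbits of the tangent flow, so the formulas of Section 2b still define $\alpha$, $\kappa$ and $\sigma$.

**Lemma 4.** *For fixed $\varepsilon$ and $\tau$, there are admissible distances whose values of $\overline{\log\alpha(\cdot,\tau)}$, $\kappa$ and $\sigma$ are arbitrarily close to those of $F$.*

**Lemma 5.** *Let $E_1,\dots,E_d$ be independent standard exponential variables. If $\sum_ia_i=0$, then*

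$$\beta(a):=\mathbb E\min\Big(1,\,e^{-\sum_i(e^{a_i}-1)E_i}\Big)\ge\frac{e^{-J(a)}}{16+48J(a)}.$$

These lemmas are proved in Appendices B and C.

Under the density proportional to $e^{-F}$, the $\|v_j\|$ are independent Gamma variables of shapes $\dim W_j$. We may thus write them as sums of the $E_i$. Also, $\int e^{-n}=d!\operatorname{vol}\{n\le1\}$ for any norm $n$. Applying this to a maximum of two norms shows that $\beta(\tau\lambda)$ is the relative overlap of the unit balls of $F$ and of $\sum_je^{\tau\chi_j}\|v_j\|$.

These two balls have equal volumes, and the second norm is within a factor $e^{\varepsilon\tau}$ of $F(D\varphi_\tau v)$. For the family $F$ we conclude that

$$\alpha(z,\tau)\ge e^{-2d\varepsilon\tau}\beta(\tau\lambda). \tag{6}$$

Directions have the same law under $e^{-F}$ as under the uniform density on $\{F\le1\}$. So $g(V)$ is within $\varepsilon$ of a variable distributed as $\sum_i\lambda_iw_i$, where $w_i=E_i/\sum_lE_l$. Since $\mathbb Ew_iw_l=(1+\delta_{il})/(d(d+1))$ and $\sum_i\lambda_i=0$,

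$$\big(\mathbb Eg(V)^2\big)^{1/2}\le\frac{|\lambda|}{\sqrt{d(d+1)}}+\varepsilon. \tag{7}$$

### f. Optimal retention, turnover and volatility

We can now state our main results. Infima are taken over admissible distances.

**Theorem 1.** *Under the assumptions of Section 2a, for every $K\ge1$ and $\tau>0$,*

$$J(\tau\lambda)\ \le\ \inf_N\mathcal E_K(\tau)\ \le\ J(\tau\lambda)+\log\big(32+96J(\tau\lambda)\big). \tag{8}$$

*Every quadratic distance satisfies $\mathcal E_K(\tau)\ge\frac12J(2\tau\lambda)$.*

*Proof.* The upper bound follows from (2), (6) and Lemmas 4 and 5, letting $\varepsilon\to0$.

For the lower bound, normalize $N$ and use the basis of Lemma 3 for $T=m\tau$. By (4) and the convexity of $J$,

$$-\frac1m\sum_{j=0}^{m-1}\log\alpha(z_{j\tau},\tau)\ \ge\ J\Big(\frac{H(C_0)-H(C_{m\tau})}{m}\Big).$$

The right side tends to $J(\tau\lambda)$ for almost every $z$. The left side is nonnegative and has mean $-\overline{\log\alpha}$. Fatou's lemma and (2) give the lower bound.

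Now let $n_t(v)^2=v^\top P_tv$, so that $\det P_t$ is constant, and let $p_t\propto e^{-n_t^2/2}$. For any norm $n$, the integral of $e^{-n^2/2}$ is proportional to the volume of its unit ball. Therefore

$$\alpha=\int\min(p_0,p_\tau)\le\int p_0^{1-u}p_\tau^u=\Big(\frac{\det((1-u)P_0+uP_\tau)}{\det P_0}\Big)^{-1/2}.$$

We have $\det P=\prod_iS_i(P)$, where

$$S_i(P)=\min\{v^\top Pv:\ v_1=\dots=v_{i-1}=0,\ v_i=1\}.$$

Each $S_i$ is concave in $P$, and $h_i(p_t)=\frac12\log(2\pi e/S_i(P_t))$. It follows that

$$-\log\alpha\ge\tfrac12J\big(2H(p_0)-2H(p_\tau)\big).$$

The same averaging along the orbit proves the last statement. ∎

**Theorem 2.** *Under the assumptions of Section 2a,*

$$\frac{|\lambda|}{6}\le\inf_N\kappa\le\frac{|\lambda|}{\sqrt3},\qquad\qquad\inf_N\sigma=\frac{|\lambda|}{\sqrt{d(d+1)}}. \tag{9}$$

*Proof. Upper bounds.* Let $Y,Y'$ be independent with the same quantile function $q$. By the Cauchy–Schwarz inequality,

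$$\mathbb E|Y-Y'|=2\int_0^1q(s)(2s-1)\,ds\le2\sqrt{\operatorname{Var}Y/3}.$$

Hence $\kappa\le d\sigma/\sqrt3$. Both upper bounds now follow from (7) and Lemma 4.

*Lower bound on $\kappa$.* Normalize $N$. The quantity $\operatorname{vol}(C_s\setminus C_t)$ satisfies the triangle inequality. By (2) and (3), $\operatorname{vol}(C_t\setminus C_{t+\tau})\le\tau\kappa(z_t)+o(\tau)$ uniformly. Subdividing $[s,t]$ gives

$$\operatorname{vol}(C_s\setminus C_t)\le\int_s^t\kappa(z_r)\,dr.$$

Cut $[0,T]$ into at most $1+2\int_0^T\kappa(z_r)\,dr$ intervals, on each of which this integral is at most $1/2$. Let $\Delta$ be the decrement of $H(C_t)$ over one interval. Its coordinates sum to zero, so (4) with $u=1/2$ gives $\prod_i\cosh(\Delta_i/2)\le2$.

The function $x^{-2}\log\cosh x$ decreases for $x>0$. Hence $\cosh(|\Delta|/2)\le2$, and so $|\Delta|<3$. Summing over the intervals,

$$|H(C_0)-H(C_T)|\le3+6\int_0^T\kappa(z_r)\,dr.$$

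Divide by $T$. Lemma 3 and Birkhoff's theorem give $|\lambda|\le6\kappa$.

*Lower bound on $\sigma$.* Put $\nu(z)=\operatorname{Var}g(V)$, so that $\sigma^2\ge\overline\nu$. Normalizing $N$ leaves $\nu$ unchanged and makes $\nu=\mathbb Eg(V)^2$.

Let $p_t=e^{-n_t}/d!$, let $X$ have density $p_t$, and put $Y=n_{t+\tau}(X)-n_t(X)$. Then $\mathbb Ee^{-Y}=1$ and $|Y|\le c\tau\,n_t(X)$ for small $\tau$. The variable $n_t(X)$ is Gamma of shape $d$, with second moment $d(d+1)$, and is independent of the direction of $X$. Consequently, uniformly in $t$,

$$\mathrm{KL}(p_t\|p_{t+\tau})=\mathbb E[e^{-Y}-1+Y]=\tfrac12\tau^2d(d+1)\,\nu(z_t)+o(\tau^2).$$

Lemma 2 then gives $|H(p_t)-H(p_{t+\tau})|\le\tau\sqrt{d(d+1)\nu(z_t)}+o(\tau)$. By subdivision,

$$|H(p_0)-H(p_T)|\le\sqrt{d(d+1)}\int_0^T\sqrt{\nu(z_t)}\,dt.$$

Lemma 3, Birkhoff's theorem and Jensen's inequality yield

$$\overline\nu\ge\frac{|\lambda|^2}{d(d+1)}, \tag{10}$$

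which completes the proof. ∎

### g. Strange attractors and finite catalogs

A weaker statement holds without a density or a large-catalog limit. Let $b$ be a $C^2$ vector field on $\mathbb R^D$, and $\mu$ any nonatomic invariant probability measure with compact support. Draw the target and $L>K$ catalog states independently from $\mu$. Use the Euclidean distance, with ties broken by index.

Put $\Gamma=\operatorname{Lip}(b)^2+\operatorname{Lip}(Db\,b)$, with Lipschitz constants taken on the support of $\mu$. Let $\Psi(s)$ be the mean fraction of ranks $k\le K$ for which $\log(r_{K+1}/r_k)\le s$. In this section, means are taken over both the target and the catalog.

**Proposition 6.** *For all $s,\tau>0$, the mean fraction of the $K$ best analogs replaced at lag $\tau$ is at most $\Psi(s)+\Gamma\tau^2/(2s)$.*

*Proof.* Let $y_i=\varphi_tx_i-z_t$ and $\ell_i=\log|y_i|$. Then $|\ell_i'|\le\operatorname{Lip}(b)$ and

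$$\ell_i''=\frac{|y_i'|^2+y_i\cdot y_i''}{|y_i|^2}-2(\ell_i')^2\le\Gamma.$$

Define

$$S(t)=\sum_{i\in A_K(t)}\ell_i(t),\qquad R(t)=\sum_{i\in A_K(0)}\ell_i(t)-S(t)\ge0.$$

The variables $S(t)$ and $S(0)$ have the same law and a bounded difference. Truncating both and using dominated convergence shows that this difference has mean zero. Taylor's formula then gives

$$0\le\mathbb ER(t)\le ct+K\Gamma t^2/2$$

for all real $t$, where $c=\mathbb E\sum_{i\in A_K(0)}\ell_i'(0)$. Since both signs of $t$ are allowed, $c=0$.

Pair each analog that enters at lag $\tau$ with one that leaves. An entering analog of rank $k$ contributes at least $\log(r_{K+1}(\tau)/r_k(\tau))$ to $R(\tau)$. This logarithm exceeds $s$ for at most $R(\tau)/s$ entering analogs. The mean number of the others is at most $K\Psi(s)$. ∎

The joint law of Platzer et al. (2021) gives $\Psi(s)=1-e^{-ds}\le ds$, with $d$ not necessarily an integer. If the inequality $\Psi(s)\le ds$ holds at $s=\tau\sqrt{\Gamma/(2d)}$, the mean replaced fraction is at most $\tau\sqrt{2d\Gamma}$. This hypothesis can be checked from the analog-to-target distances alone.

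## 3. Consequences for applications of analogs

### a. Comparison with previous studies

Let $h_{\rm KS}=\sum_{\lambda_i>0}\lambda_i$, which is the Kolmogorov–Sinai entropy by Pesin's formula. From (1) and $\sum_i\lambda_i=0$,

$$\tau h_{\rm KS}-d\log2\le J(\tau\lambda)\le\tau h_{\rm KS},\qquad J(\tau\lambda)=\frac{\tau^2|\lambda|^2}{8}\Big(1+O\big(\tau\max_i|\lambda_i|\big)\Big). \tag{11}$$

The entropy rate suggested by Dong et al. (2024) is therefore the optimal one at long lags. When many exponents are comparable to the largest, however, the optimal retention is already small at lags much shorter than $1/\max_i|\lambda_i|$. Its decay at those lags is Gaussian to leading order, on the time scale $1/|\lambda|$.

For $K=1$, the quantity $\alpha_1$ is an extremal concurrence probability in the sense of Dombry et al. (2018). Their Eq. (9), attributed there to Stoev, is a precursor of our (2).

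Lyapunov exponents have known variational descriptions. Bochi (2018) discusses extremal norms, and Kawan (2023) obtains the vector of averaged exponents as an infimum over Riemannian metrics. Riemannian metrics are not sufficient here. By (8) and (11), when $\tau\max_i|\lambda_i|$ is small and $\tau|\lambda|$ is large, every quadratic distance has a loss exponent at least $2-o(1)$ times the optimal one.

### b. Following analogs: consequences

In the setting of Section 2a, the turnover rate does not depend on $K$. Using more analogs does not slow their relative renewal, and by (2) it changes the retained fraction by at most a factor of two.

The results also constrain time series of estimated dimension. Consider the usual estimator

$$\frac1{\hat d}=\frac1K\sum_{k\le K}\log\frac{r_{K+1}}{r_k}.$$

By the proof of Proposition 1, its time derivative in the large-catalog limit is $g(v_{K+1})-K^{-1}\sum_{k\le K}g(v_k)$. This has mean square $(1+1/K)\overline\nu$. By (10), the ratio $d/\hat d$ moves at a root-mean-square speed of at least $|\lambda|\sqrt{d/(d+1)}$. This holds for every $K$ and every admissible distance, although the true local dimension is constant.

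## 4. An example

Take the geodesic flow of a compact manifold of curvature $-1$ and dimension $m+1$, with its Liouville measure. The exponents are $1$ and $-1$, each $m$ times, and $0$. Thus

$$h_{\rm KS}=m,\qquad|\lambda|=\sqrt{2m},\qquad J(\tau\lambda)=2m\log\cosh(\tau/2).$$

For $m=400$, the top exponent is $1$ and the entropy is $400$, while the infimum of the turnover rate lies between $4.7$ and $16.4$. Theorem 1 gives the following bounds on the loss exponent.

| Lag $\tau$ | Infimum over all distances | Any quadratic distance | $\tau h_{\rm KS}$ |
|---|---|---|---|
| 0.1 | between 0.99 and 5.9 | at least 1.99 | 40 |
| 0.5 | between 24.7 and 32.6 | at least 48.0 | 200 |

## 5. Conclusion

For ergodic volume-preserving flows and large independent catalogs, the Lyapunov spectrum limits how long any admissible distance can keep the same analogs. We determined the optimal loss exponent up to a logarithmic term, the optimal turnover rate up to a universal factor, and the optimal volatility exactly. The lower bounds rest on the convexity of the search region, and the upper bounds all come from the distance (5).

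Two questions remain open. We do not know whether (5) also gives the exact infimum of the turnover rate as $\varepsilon\to0$. We have also proved no lower bound for strange attractors.

## Appendix A. Proof of Lemma 2

Assume that $\mathrm{KL}(q\|p)$ is finite. Marginals of log-concave densities are log-concave, so all the entropies $h_i$ are finite. Each one-dimensional conditional density is positive and continuous inside its interval of support.

Let $X$ have density $p$. Construct $Y$ with density $q$ one coordinate at a time, matching the quantile of $Y_i$ given $Y_{<i}$ to that of $X_i$ given $X_{<i}$. For fixed $X_{<i}$, the map $X_i\mapsto Y_i$ is increasing and $C^1$, with derivative

$$t_i=\frac{p(X_i\mid X_{<i})}{q(Y_i\mid Y_{<i})},\qquad\text{so that}\qquad\mathbb E\log t_i=\Delta_i.$$

For $0<s<1$, put $Z=(1-s)X+sY$. The vectors $Z_{<i}$ and $X_{<i}$ determine each other. A one-dimensional change of variables and the convexity of $x\mapsto\log(1-s+se^x)$ give

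$$h(Z)-h(p)=\sum_i\mathbb E\log(1-s+st_i)\ge\sum_i\log(1-s+se^{\Delta_i}).$$

On the other hand, Gibbs' inequality and the convexity of $-\log p$ give

$$h(Z)\le-\mathbb E\log p(Z)\le(1-s)h(p)+s\big(h(q)+\mathrm{KL}(q\|p)\big).$$

Hence $\sum_i\log(1-s+se^{\Delta_i})\le s\big(\sum_i\Delta_i+\mathrm{KL}(q\|p)\big)$. Divide by $s$ and let $s\to0$. ∎

## Appendix B. Proof of Lemma 4

Say that a sequence of families of norms converges *tamely* if:

- the norms converge for almost every $z$;
- the stretching rates converge almost everywhere on $TM$;
- the logarithms of the norms are uniformly Lipschitz along orbits.

The unit balls then converge in volume, and $\alpha\ge e^{-2d\tau\sup|g|}$. By dominated convergence, $\overline{\log\alpha}$, $\kappa$ and $\sigma$ converge too.

For a measurable family of norms $G$ and $B>0$, define

$$(\mathcal S_BG)(v)^2=\frac B2\int_{\mathbb R}e^{-B|t|}\,G(D\varphi_tv)^2\,dt.$$

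When finite, $\mathcal S_BG$ is a norm by Minkowski's inequality. The derivative of its square along the flow is the same integral with an extra factor $B\operatorname{sign}t$. Its stretching rate is therefore at most $B/2$ in absolute value. We make three successive approximations.

First, $\mathcal S_BF\to F$ tamely as $B\to\infty$. Indeed, averaging preserves the Lipschitz constant of $\log F$ along orbits. The derivatives converge at Lebesgue points of each orbit, and hence almost everywhere by Fubini's theorem. Fix a large $B$.

Second, let $F_k$ equal $F$ at the points $z$ where $k^{-1}|\cdot|\le F\le k|\cdot|$, and equal $|\cdot|$ elsewhere. Since $F_k^2\le F^2+|\cdot|^2$, dominated convergence shows that $\mathcal S_BF_k\to\mathcal S_BF$ tamely. Fix a large $k$.

Third, by Lusin's theorem, $F_k$ is continuous on a compact set of nearly full measure. Near each point of this set, approximate it by a smooth norm that is constant in a local orthonormal frame. Glue the squares of these norms with a partition of unity, using $|\cdot|$ away from the set. This produces families $G_j\to F_k$ almost everywhere, with $G_j^2$ of class $C^1$ and $(2k)^{-1}|\cdot|\le G_j\le2k|\cdot|$. Fubini's theorem and dominated convergence show that $\mathcal S_BG_j\to\mathcal S_BF_k$ tamely.

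The first two derivatives of $\varphi_t$ grow at most exponentially. So $(\mathcal S_BG_j)^2$ is $C^1$ once $B$ exceeds a constant that depends only on the flow. Let $\pi_z$ be the orthogonal projection of $\mathbb R^D$ onto $T_zM$. Then

$$N_z(v)^2=(\mathcal S_BG_j)(\pi_zv)^2+|v-\pi_zv|^2$$

defines an admissible distance that agrees with $\mathcal S_BG_j$ on $TM$. ∎

## Appendix C. Proof of Lemma 5

We use the exponential tilting of Chernoff (1952). Assume $a\ne0$, the other case being trivial, and write $J=J(a)$. The sum in (1) is strictly concave in $u$ and vanishes at both ends, so its maximizer $u$ is interior. Put

$$b_i=1-u+ue^{a_i},\qquad c_i=(e^{a_i}-1)/b_i.$$

Then $\prod_ib_i=e^J$ and $\sum_ic_i=0$.

On the positive orthant, let $p=e^{-\sum x_i}$ and $q=e^{-\sum e^{a_i}x_i}$. We have $\min(p,q)\ge p^{1-u}q^ue^{-|\log(p/q)|}$. The substitution $x_i\mapsto x_i/b_i$ gives

$$\beta(a)=\int\min(p,q)\ge e^{-J}\,\mathbb Ee^{-|Y|},\qquad Y=\sum_ic_iE_i.$$

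The variable $Y$ is log-concave, with mean zero and standard deviation $|c|$. After a change of sign if needed, its density is nondecreasing on $(-\infty,0]$.

Grünbaum's inequality states that a log-concave variable falls on each side of its mean with probability at least $1/e$ (see Lovász and Vempala 2007). Cantelli's inequality gives $\mathbb P(Y\le-2|c|)\le1/5$. Thus

$$\mathbb P(-2|c|\le Y\le0)\ge\frac1e-\frac15>\frac16.$$

The function $t\mapsto\mathbb P(-t\le Y\le0)$ is concave and nondecreasing. It is therefore at least $\frac16\min(1,t/(2|c|))\ge\frac16(1-e^{-t/(2|c|)})$. Hence

$$\mathbb Ee^{-|Y|}=\int_0^\infty e^{-t}\,\mathbb P(|Y|\le t)\,dt\ge\frac1{6(1+2|c|)}.$$

It remains to bound $|c|$. Let $\eta(x)=x-\log(1+x)$. Since $1-uc_i=1/b_i$ and $1+(1-u)c_i=e^{a_i}/b_i$,

$$J=\sum_i\eta(-uc_i)=\sum_i\eta((1-u)c_i).$$

One of $u$ and $1-u$ is at least $1/2$. Moreover, $\eta(x)\ge\eta(|x|)$, and for $x>0$ the function $\eta$ increases while $\eta(x)/x^2$ decreases. Using the tangent to $\eta$ at $1$ in the last step,

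$$J\ge\sum_i\eta(|c_i|/2)\ge\eta(|c|/2)\ge\frac{|c|}4-\frac15.$$

Hence $6(1+2|c|)\le16+48J$. ∎
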